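# THE NUMBER OF MULTIPLIERS NEEDED FOR DECOMPOSITION WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [11], Magnanti, Shapiro and Wagner proved that generalized linear programming solves the dual of a mathematical programming problem whenever its shadow prices have a convergent subsequence. Gugenheim and Shapiro [7] then asked what happens when no constraint qualification keeps the prices bounded. For one constraint, they found that the outcome depends on whether an optimal multiplier exists. They also gave an example, built on a square root, in which none exists and the master values never move. This leaves open whether the fault lies with the method or with decomposition itself. Could some other signals do, without a constraint qualification, what prices do with one?

If a convex problem with $m$ coupling constraints has an interior solution, $m$ prices allow its subproblems to confirm separately that a plan is optimal. Hurwicz [8] and Mount and Reiter [13] showed, for regular convex economies, that no suitably continuous mechanism uses fewer numbers than the price mechanism. Calsamiglia [4] showed that without convexity no finite number suffices. This paper settles the case in between, where the subproblems are convex and compact but no constraint qualification is assumed.

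We admit optimality conditions of any form, provided that each subproblem checks its part from its own data and that the multipliers meet a weak continuity requirement. We prove that the least number of multipliers characterizing exact optimality is
$$\frac{m(m-1)}{2}+1 .$$
If there are any number of subproblems, each appearing in at most $s\le m$ of the constraints, the least number is
$$sm+1-\frac{s(s+1)}{2}.$$
More generally, we give an exact combinatorial formula whenever the subproblems draw their constraints from a prescribed family of sets of equal size. For sets of unequal sizes we identify a minimal system of conditions, and we evaluate its size to within $m-s$, where $s$ is the largest size.

Thus a finite number of multipliers can always confirm an optimal plan. Finding one is a different matter. We exhibit problems with three constraints on which no procedure that exchanges piecewise smooth functions of the data ever improves on the starting plan while remaining exactly feasible, outside a meager set of instances. The failure observed in [7] is therefore shared by all such procedures.

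We first solve the case in which every subproblem may enter every constraint, then give the counter example, and then treat general sparsity. Optimality conditions that need no constraint qualification have been obtained through lexicographic multipliers and separation (Borwein [1], Martínez-Legaz [12]), facial reduction (Borwein and Wolkowicz [2]), and extended duals (Ramana [14]). Lexicographic prices also occur in equilibrium theory [3], [6]. Examples such as Sturm's [16] show that facial reduction can take many steps, but they place no restriction on conditions of other forms. We know of no earlier quadratic lower bound for arbitrary decomposable conditions, and of no earlier linear upper bound for sparse problems.

## 2. Review

We collect here the definitions and known facts that will be used. The primal problem is

$$\begin{aligned} v=\min\ & f(x)=\sum_{j=1}^N f_j(x_j)\\ \text{s.t. }\ & g(x)=\sum_{j=1}^N g_j(x_j)\le 0\\ & x_j\in X_j,\quad j=1,\dots,N\end{aligned}\tag{P}$$

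Each $X_j$ is a non-empty compact convex subset of a Euclidean space. The function $f_j$ and the $m$ components of $g_j$ are continuous and convex on $X_j$. We call $(X_j,f_j,g_j)$ a *subproblem*, and a feasible solution of (P) a *plan*.

A *pattern* is a family $\mathcal S$ of non-empty sets whose union is $\{1,\dots,m\}$. We write $R^S$ for the subspace of vectors in $R^m$ that vanish outside $S$. Problem (P) has pattern $\mathcal S$ if each subproblem is assigned a *type* $S_j\in\mathcal S$ with $g_j(X_j)\subseteq R^{S_j}$. There may be any number of subproblems of each type. In the *fully coupled* case, the only type is $\{1,\dots,m\}$.

The global optimality conditions for a plan $\bar x$ and prices $u\ge0$ are

(i) $\bar x_j$ minimizes $f_j+ug_j$ over $X_j$, for every $j$;

(ii) $u_i=0$ for every constraint $i$ that is slack at $\bar x$.

These are sufficient for optimality, and necessary if (P) has an interior solution. Under our assumptions there is no duality gap, so prices can always confirm optimality to within a positive tolerance. Our concern is with exact optimality.

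The useful feature of (i) and (ii) is that no subproblem has to see the data of another. We keep this feature and nothing else. The *public record* of a plan consists of $N$, the types, and all the values $f_j(\bar x_j)$ and $g_j(\bar x_j)$.

**Definition:** A *system of optimality conditions with $n$ multipliers* assigns a test to each subproblem $j$. The outcome of the test may depend in any way on $j$, $(X_j,f_j,g_j)$, $\bar x_j$, the public record, and a vector $w\in R^n$. A plan must be optimal if and only if some $w$ passes all $N$ tests.

The vector $w$ could be, for instance, the transcript of a negotiation among the subproblems. As in [8] and [13], we must prevent many numbers from being coded in the digits of one. Consider a family of problems with optimal plans, indexed by $\theta$ in an open cube. Call it *semialgebraic* if $N$, the types and the numbers of variables are fixed, and the graphs of $X_j,f_j,g_j,\bar x_j$ are semialgebraic jointly with $\theta$. A system is *regular* if, for each such family, a passing $w$ can be chosen continuously on some non-empty open subset of the cube.

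We let $\mu(\mathcal S)$ denote the least number of multipliers in a regular system for the problems with pattern $\mathcal S$.

The following facts about semialgebraic sets and maps can be found in [5].

- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
- A semialgebraic set is a finite disjoint union of cells, each semialgebraically homeomorphic to an open cube. Its dimension is the largest dimension of these cubes. In particular, a set of dimension $n\ge1$ has a semialgebraic injection into $R^n$.
- Taking closures or images does not increase dimension. A smooth map of constant rank $a$ on a non-empty open set has an image of dimension $a$.
- If a map onto a set of dimension $a$ has all fibers of dimension at most (at least) $b$, its domain has dimension at most (at least) $a+b$.
- A semialgebraic family of non-empty sets, indexed by an open cube, has a selection that is continuous on some non-empty open subset.

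Finally, write $z\succ0$ if the first nonzero entry of $z$ is positive, and $z\succeq0$ if $z\succ0$ or $z=0$. A *price system* $(Q,u)$ consists of a matrix $Q$ with $m$ columns and at most $m$ rows, possibly none, and a row vector $u\in R^m$. It is *nonnegative* if $(Qe_i,u_i)\succeq0$ for every $i$. The next theorem is known in several forms. We prove the form that we need.

**Theorem 1** (cf. [1], [2], [12]): A plan $\bar x$ is optimal if and only if there is a nonnegative price system such that

(i′) $\bar x_j$ lexicographically minimizes $(Qg_j,\ f_j+ug_j)$ over $X_j$, for every $j$;

(ii′) $(Qe_i,u_i)=0$ for every constraint $i$ that is slack at $\bar x$.

Proof: If the conditions hold and $x$ is any plan, then
$$(0,f(x))\succeq(Qg(x),f(x)+ug(x))\succeq(Qg(\bar x),f(\bar x)+ug(\bar x))=(0,f(\bar x)).$$

Conversely, let $\bar x$ be optimal. Let $C$ be the cone generated by the convex set
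$$\{(y,t)\mid y\ge g(x),\ t\ge f(x)-v\ \text{ for some } x\in X_1\times\dots\times X_N\}.$$
It contains $(0,1)$ but not $(0,-1)$.

Begin with no rows in $Q$, and suppose that $Qy\succeq 0$ on $C$. Put $L=\ker Q\times R$. The convex cone $C\cap L$ is not all of $L$, so some nonzero $(q,q_0)\in L$ satisfies $qy+q_0t\ge0$ on it. Necessarily $q_0\ge0$. If $q_0=0$, append $q$ to $Q$ and repeat. This can happen at most $m$ times. If $q_0>0$, put $u=q/q_0$ and stop.

We then have $(Qy,t+uy)\succeq0$ on $C$. The cone $C$ contains $(e_i,0)$ for every $i$, and $(-e_i,0)$ for every slack $i$. This gives nonnegativity and (ii′). Applying the inequality to $(g(x),f(x)-v)$, where $x$ differs from $\bar x$ only in $x_j$, gives (i′). ||

## 3. Solution of the Fully Coupled Case

In this section, we isolate the part of a price system that the subproblems actually use, and show that no system of conditions can omit any of it. The argument is valid for every pattern. In the fully coupled case it leads directly to the answer.

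Given $(Q,u)$ and a set $S$, project the rows of $Q$ on $R^S$. Orthonormalize them from the top down by the Gram–Schmidt process, discarding each row that depends on earlier ones. Call the result $Q_S$. Let
$$V_S(Q)=\{y\in R^S\mid Qy=0\},$$
and let $u_S$ be the orthogonal projection of $u$ on $V_S(Q)$. For $y\in R^S$, the first nonzero entry of $Qy$ cannot occur in a discarded row, and orthonormalization preserves its sign. If $Qy=0$, then $uy=u_Sy$. Hence, for all $y\in R^S$ and real $t$,

$$(Qy,\ t+uy)\ \text{ and }\ (Q_Sy,\ t+u_Sy)\ \text{ have the same lexicographic sign.}\tag{1}$$

Let $M(\mathcal S)$ be the set of all lists $\xi=(Q_S,u_S)_{S\in\mathcal S}$ obtained from nonnegative price systems. After padding the matrices with zero rows, it is a semialgebraic set. Ordinary prices show that its dimension is at least $m$.

We call a pair $(Q,u)$ *reduced on $S$* if the rows $q_1,\dots,q_r$ of $Q$ are orthonormal vectors of $R^S$, and $u\in R^S$ is orthogonal to them. To such a pair we attach a subproblem with variables $y\in R^S$ and $t_1,\dots,t_r$. With $t_0=0$, it is

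$$X=\{(y,t)\mid \|y\|\le1,\ \ t_a^2\le q_ay+t_{a-1}\ \text{ for } a=1,\dots,r\},\qquad f=-uy-t_r,\qquad g=y.\tag{2}$$

Eliminating $t$ gives the cost
$$-uy-\sqrt{q_ry+\sqrt{\cdots+\sqrt{q_1y}}}\ ,$$
which is a nested version of the square root in [7].

**Lemma 1:** (a) In subproblem (2), the origin satisfies (i′) for $(Q,u)$.

(b) Let $(X,f,g)$ and $(X',f',g')$ be attached to different pairs $(Q,u)$ and $(Q',u')$, both reduced on $S$. Then there are $x\in X$ and $x'\in X'$ with
$$g(x)+g'(x')=0,\qquad f(x)+f'(x')<0.$$

Proof: (a) If $q_1y=\dots=q_{a-1}y=0$ at a point of $X$, then $t_1=\dots=t_{a-1}=0$, and so $q_ay\ge0$. If $Qy=0$, then $t_r=0$, and so $f+ug=0$.

(b) Let $y\in R^S$ satisfy $Qy\succeq0$. For small $\epsilon>0$, put successively
$$t_a=\sqrt{\epsilon q_ay+t_{a-1}}.$$
If $Qy=0$, this gives a point $(\epsilon y,0)\in X$ of cost $-\epsilon uy$. If $Qy\succ0$, the $t_a$ vanish until the first nonzero entry of $Qy$, where $t_a=\sqrt{\epsilon q_ay}$. By induction, every later radicand exceeds $\epsilon$ when $\epsilon$ is small. We obtain a point $(\epsilon y,t)\in X$ whose cost divided by $\epsilon$ tends to $-\infty$.

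Suppose $Q\ne Q'$. Pad both with zero rows, let $a$ be the first row in which they differ, and put $y=q_a-q_a'$. This vector is orthogonal to the earlier rows. If $q_a$ and $q'_a$ are both unit vectors, then $Qy\succ0$ and $Q'(-y)\succ0$. If one of them is zero, then one of $Qy$ and $Q'(-y)$ is zero and the other is lexicographically positive. In either case, the points constructed above for $\epsilon y$ and $-\epsilon y$ have negative total cost.

If $Q=Q'$, take $y=u-u'$. Then $Qy=0$, and the total cost is $-\epsilon\|u-u'\|^2$. ||

**Theorem 2:** For every pattern, $\mu(\mathcal S)=\dim M(\mathcal S)$. The lower bound holds even for regular systems that apply only to problems with two subproblems of each type, all of the form (2).

Proof: Let $n=\dim M(\mathcal S)$, and fix a semialgebraic injection of $M(\mathcal S)$ into $R^n$. Let subproblem $j$ test that

- $w$ is the image of a list in $M(\mathcal S)$,
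- (i′) holds for its own entry $(Q_{S_j},u_{S_j})$ of that list, and
- (ii′) holds for that entry and every slack $i\in S_j$.

Every slack constraint belongs to some $S_j$. By (1) and Theorem 1, these tests form a system of optimality conditions. On a semialgebraic family the set of passing pairs $(\theta,w)$ is semialgebraic, so the system is regular.

For the lower bound, we use the device of [8] and [13] of interchanging agents between two problems. Given $\xi\in M(\mathcal S)$, let $P(\xi)$ contain, for each $S\in\mathcal S$, two copies of the subproblem attached to $(Q_S,u_S)$. The plan $\bar x=0$ leaves no constraint slack. It is optimal by Lemma 1(a), (1) and Theorem 1. Its public record does not depend on $\xi$.

Take any system with $n'$ multipliers, and suppose that the same $w$ passes for $P(\xi)$ and $P(\xi')$. Form a new problem from the first copies in $P(\xi)$ and the second copies in $P(\xi')$. Each test sees exactly what it saw before, so $w$ still passes and the zero plan is optimal. Lemma 1(b) then forces $\xi=\xi'$.

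Now let $\xi$ range over an $n$-dimensional cell of $M(\mathcal S)$ on which the numbers of rows are constant. If the system is regular, we obtain a continuous injection from a non-empty open subset of $R^n$ into $R^{n'}$. By invariance of domain, $n'\ge n$. ||

Regularity entered only in the last step. In any system at all, the multipliers that confirm optimality in $P(\xi)$ determine $\xi$.

**Theorem 3:** In the fully coupled case,
$$\mu=\frac{m(m-1)}2+1 .$$
This many multipliers are needed even for two subproblems with linear $f_j$ and $g_j$, each $X_j$ being defined by at most $m+1$ convex quadratic inequalities.

Proof: Here $M(\mathcal S)$ is the set of nonnegative reduced pairs. The reduced pairs with $r$ rows, $0\le r\le m$, form a manifold of dimension
$$\sum_{a=1}^r(m-a)+(m-r).$$
The nonnegative pairs include a non-empty open part of it, given by $q_1>0$ if $r\ge1$ and by $u>0$ if $r=0$. Passing from $r-1$ to $r$ changes the dimension by $m-r-1$. The maximum is therefore attained at $r=m-1$, where it equals $m(m-1)/2+1$. Now apply Theorem 2. ||

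For $m=1$ and $m=2$ this number is $m$, so the constraint qualification saves nothing. In particular, the loss cannot be seen in the one constraint case studied in [7]. It begins at $m=3$.

## 4. A Counter Example

Theorem 3 concerns the confirmation of a plan that is already at hand. We now show that, with three constraints, piecewise smooth decomposition procedures may be unable to find any plan other than the one they start from.

Give $C^2[-1,1]$ the norm $\max(\|\chi\|_\infty,\|\chi'\|_\infty,\|\chi''\|_\infty)$. Consider functions $\phi$ and $\psi$ at distance less than $1/10$ from $z^2-z-1$ and $z^2+z+1$, respectively. Both are strictly convex, and $\phi+\psi$ has a unique minimizer $z^*$, with $|z^*|\le1/20$. Let $\mathcal F$ be the set of such pairs for which
$$\min(\phi+\psi)=0 .$$
It is a non-empty, relatively closed subset of an open set in a Banach space, so Baire's theorem applies to it.

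For $(\phi,\psi)\in\mathcal F$, we take $X_1=X_2=\{(\tau,\sigma)\mid |\sigma|\le\tau\le1\}$ and

$$\begin{aligned}f_1&=-\tau,& g_1&=(\tau,\ \sigma,\ \tau\phi(\sigma/\tau)),\\ f_2&=0,& g_2&=(-\tau,\ -\sigma,\ \tau\psi(\sigma/\tau)),\end{aligned}\tag{3}$$

with $g_1(0)=g_2(0)=0$. These functions are continuous and convex.

Let $\alpha+\beta z$ be the tangent to $\psi$ at $z^*$. Our bounds give $\alpha>0$ and $\beta>0$. Moreover,
$$\psi(z)\ge\alpha+\beta z\ge-\phi(z),$$
and both inequalities are strict unless $z=z^*$. Adding the three constraints with weights $(\alpha,\beta,1)$ shows that the plans are exactly
$$x_1=x_2=\tau(1,z^*),\qquad 0\le\tau\le1 .$$
Thus $v=-1$, while the plan $x=0$ has cost $0$. The price vector $u=0$ satisfies (i) and (ii) at the optimal plan, so the dual optimum is attained.

A *dialogue* is a finite sequence of announcements of real numbers,
$$w_k=F_k(\phi,w_1,\dots,w_{k-1})\quad\text{or}\quad w_k=F_k(\psi,w_1,\dots,w_{k-1}),\qquad k=1,\dots,K,$$
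where each $F_k$ is continuously differentiable on an open set. A calculation by a coordinator is the special case in which $F_k$ ignores its first argument.

A procedure is *piecewise smooth* if there is a countable list of dialogues such that, on every problem in $\mathcal F$, every finite initial segment of its announcements is the output of a dialogue in the list. We place no restriction on how that dialogue is selected, so branching and other discrete information are free. The procedure *produces* a plan when it announces the coordinates of $x_1$ and $x_2$.

**Theorem 4:** For every piecewise smooth procedure, there is a residual, and hence dense, set of problems in $\mathcal F$ on which it never produces a plan other than $x=0$.

Proof: Any other plan reveals $z^*=\sigma/\tau$ after one more announcement. It is therefore enough to show, for a fixed dialogue, that the set of problems with $w_K=z^*$ is nowhere dense. This set is relatively closed in the open set on which the dialogue is defined. So we suppose that it contains a non-empty open set $O\subseteq\mathcal F$, and derive a contradiction.

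Write $\delta_z(\chi)=\chi(z)$ and $\delta'_z(\chi)=\chi'(z)$. By the implicit function theorem, $\min(\phi+\psi)$ and $z^*$ are continuously differentiable. In either argument, the partial derivative of the first is $\delta_{z^*}$, and that of the second is a nonzero multiple of $\delta'_{z^*}$.

Let $H^1_k$ be the span of the partial derivatives $\partial F_i/\partial\phi$, $i\le k$, evaluated along the dialogue. Define $H_k^2$ in the same way for $\psi$. The dimensions of the spaces
$$H_k^j+R\delta_{z^*}\qquad\text{and}\qquad H_k^j+R\delta_{z^*}+R\delta'_{z^*}$$
are bounded and lower semicontinuous. After shrinking $O$, we may assume that they are all constant. Say that subproblem $j$ is *committed* at step $k$ if $\delta'_{z^*}\in H^j_k+R\delta_{z^*}$. This property is now the same at every point of $O$.

We claim that if subproblem 2 is not committed at step $k$, there is a curve in $O$ along which $\phi,w_1,\dots,w_k$ are constant but $z^*$ is not. To see this, fix a point of $O$ and hold $\phi$ fixed. The functions $\psi$ with $(\phi,\psi)\in O$ form a $C^1$ hypersurface with tangent space $\ker\delta_{z^*}$. Consider the map $\psi\mapsto(w_1,\dots,w_k)$ on this hypersurface. By the chain rule and induction on the announcements, the kernel of its derivative is the subspace annihilated by $H_k^2+R\delta_{z^*}$. The map therefore has constant rank, and its level sets are manifolds tangent to that subspace. The functional $\delta'_{z^*}$ does not vanish on the subspace, which proves the claim. The same statement holds with the subproblems interchanged.

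Neither subproblem is committed at step $0$. Since $w_K=z^*$, the claim shows that both are committed at step $K$. Let $k$ be the first step at which one of them is committed, say subproblem 1. Only one of the two spans changes at each step, so subproblem 2 is not committed at step $k$.

Along the curve given by the claim, $H^1_k$ is constant, because it depends only on $\phi,w_1,\dots,w_{k-1}$. For every $z$ in an interval, it therefore contains a functional of the form $\delta'_z-c_z\delta_z$. These functionals are linearly independent, whereas $\dim H_k^1\le k$. ||

The use of ranks of derivatives in this proof is in the spirit of Luo and Tsitsiklis [10], who bounded the communication needed to solve a polynomial equation.

Generalized linear programming is one of the procedures covered. Basic solutions of the master problem are rational functions of its columns. Each Lagrangean calculation in (3) has a solution among $0$, $(1,\pm1)$ and, when $u_3>0$, an interior stationary point $(1,z)$, which is a $C^1$ function of the data and the prices. With these choices and the start $x=0$, the master values equal $0$ forever on a residual set of problems, although the dual value $-1$ is attained. Theorem 4 shows that no piecewise smooth change in the prices, the master problem or the reports of the subproblems can restore convergence through exactly feasible plans.

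## 5. The General Case

We now evaluate the dimension in Theorem 2 for sparse patterns. One might hope that small subproblems would make a few rows of $Q$ sufficient, but this is false.

For example, take the types $\{i,i+1\}$, and let $\xi$ be the list obtained from $Q=I$ and $u=0$. By the proof of Theorem 2, every price system that confirms the zero plan in $P(\xi)$ has the list $\xi$. Each column of its matrix is therefore nonzero, and its first nonzero entry lies strictly above that of the next column. All $m$ rows are needed. We will show nevertheless that the rows of a deep price system carry no more parameters than the first few rows of a generic one.

For a subfamily $B\subseteq\mathcal S$, let $U(B)$ be the union of its members. Let $s$ be the largest size of a set in $\mathcal S$. With $\Pi$ ranging over the partitions of $\mathcal S$ into subfamilies, define

$$\rho_k=\min_\Pi\sum_{B\in\Pi}\max\{0,\ |U(B)|-k\},$$

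$$\lambda=\min_\Pi\sum_{B\in\Pi}\Big(|U(B)|+1-\max_{S\in B}|S|\Big),$$

$$\nu=\rho_1+\dots+\rho_{s-1}.$$

Note that $\rho_0=m$, and that $\rho_k=0$ for $k\ge s$.

Let $1\le k\le m$, and consider the $k\times m$ matrices $A$ whose $k\times k$ minors are all nonzero. For these, $\dim V_T(A)=\max\{0,|T|-k\}$. Call such a matrix *generic* if, for every family of subsets $T$ of $\{1,\dots,m\}$, the dimension of $\sum_TV_T(A)$ is as large as possible. By Cramer's rule, each $V_T(A)$ has a basis that is polynomial in $A$. The generic matrices therefore form a dense open semialgebraic set.

The next lemma is a form of the Dilworth truncation theorem of Lovász [9]; see also Whiteley [17] and Raz and Wigderson [15]. We include a direct proof.

**Lemma 2:** If $A$ is a generic $k\times m$ matrix, then $E=\sum_{S\in\mathcal S}V_S(A)$ has dimension $\rho_k$.

Proof: For every partition, $E\subseteq\sum_BV_{U(B)}(A)$. Hence $\dim E\le\rho_k$.

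For the reverse inequality, set aside the sets with $|S|\le k$, which as singleton blocks contribute nothing. Among the partitions of the remaining sets that satisfy
$$\sum_BV_{U(B)}(A)=E,$$
choose one with the fewest blocks. We show that this sum is direct, which gives $\dim E\ge\rho_k$.

For each block, choose a linear map $J_B:R^k\to R^{U(B)}$ with $AJ_B=I$. If $B\neq B'$, the range of $J_B-J_{B'}$ is not contained in $E$. Indeed, any vector of $V_{U(B\cup B')}(A)$ can be written as $y+y'$, with $y\in R^{U(B)}$, $y'\in R^{U(B')}$ and $Ay'=-Ay$. It equals
$$(y-J_BAy)+(y'-J_{B'}Ay')+(J_B-J_{B'})Ay .$$
If the range were contained in $E$, this vector would lie in $E$, and the two blocks could be merged.

Finitely many nonzero bilinear forms can be made nonzero simultaneously. We can therefore choose a row vector $\ell$ vanishing on $E$, and a column vector $c\in R^k$, so that the numbers $\gamma_B=\ell J_Bc$ are distinct.

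Suppose $\sum_By_B=0$ with $y_B\in V_{U(B)}(A)$. For any row vector $\eta$, the matrix $A+\epsilon c\eta$ is generic when $|\epsilon|$ is small, so the space of such relations has constant dimension. The relation therefore extends differentiably to vectors $y_B(\epsilon)\in R^{U(B)}$ with
$$\sum_By_B(\epsilon)=0,\qquad (A+\epsilon c\eta)\,y_B(\epsilon)=0 .$$
Differentiating at $\epsilon=0$ gives $\sum_B\dot y_B=0$ and
$$\dot y_B+(\eta y_B)J_Bc\in V_{U(B)}(A)\subseteq E .$$
Applying $\ell$ and summing over $B$, we get $\sum_B\gamma_B\,\eta y_B=0$. Since $\eta$ is arbitrary, $\sum_B\gamma_By_B=0$.

This is again a relation of the same kind. Repeating the argument gives $\sum_B\gamma_B^py_B=0$ for every integer $p\ge0$. The $\gamma_B$ are distinct, so every $y_B$ is zero. ||

For any matrix $Q$ with $m$ columns, write $\Phi(Q)=(Q_S)_{S\in\mathcal S}$. Let $\Omega$ be the dense open set of $m\times m$ matrices whose first $k$ rows are generic for every $k$.

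**Lemma 3:** On $\Omega$, the map $\Phi$ is smooth and has constant rank $\nu$.

Proof: Let $Q[S]$ be the square submatrix formed by the first $|S|$ rows and the columns in $S$. When it is nonsingular, the Gram–Schmidt process factors it as $T_SQ_S$. Here $T_S$ is lower triangular with positive diagonal, and $Q_S$ is regarded as an orthogonal matrix. This factorization is a diffeomorphism.

A variation $\dot Q$ is therefore in the kernel of the derivative of $\Phi$ exactly when each $\dot Q[S]$ is a lower triangular matrix times $Q_S$. Let $Q^{(k)}$ denote the first $k$ rows of $Q$. The condition says that, for every $k$ and $S$, row $k$ of $\dot Q$ vanishes on $V_S(Q^{(k)})$. By Lemma 2, this imposes exactly $\rho_k$ independent equations on row $k$. The rank is thus $\sum_{k\ge1}\rho_k=\nu$. ||

For a general matrix, different sets $S$ discard different rows, and rows of any depth may matter. The following lemma shows that this adds no dimension.

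**Lemma 4:** The set of all lists $\Phi(Q)$, with $Q$ any matrix having $m$ columns, has dimension $\nu$.

Proof: By Lemma 3, $\Phi(\Omega)$ and its closure have dimension $\nu$. Any matrix can be made square and nonsingular by deleting rows that depend on earlier ones and appending new rows. This only appends rows to each $Q_S$. Since there are finitely many ways to truncate a list, it suffices to show that $\Phi(Q)$ lies in the closure of $\Phi(\Omega)$ for every nonsingular $Q$.

Let $Q$ have rows $q_1,\dots,q_m$. For $\epsilon>0$, let $Q(\epsilon)$ have rows
$$q_a(\epsilon)=\sum_{b=1}^m b^{\,a-1}\epsilon^{\,b}q_b,\qquad a=1,\dots,m.$$
These are the single price vector $\sum_b\epsilon^bq_b$ and its successive derivatives with respect to $\log\epsilon$. What follows is the classical calculation of the limiting osculating spaces of a curve, carried out for all $S$ at once.

Fix $S$ and project all rows on $R^S$. Let $b_1<\dots<b_{|S|}$ be the indices of the rows of $Q$ that are not discarded. For $k\le|S|$, expansion of the exterior product and Vandermonde's formula give

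$$q_1(\epsilon)\wedge\dots\wedge q_k(\epsilon)=\sum_{c_1<\dots<c_k}\ \Big(\prod_{i<l}(c_l-c_i)\Big)\,\epsilon^{\,c_1+\dots+c_k}\ q_{c_1}\wedge\dots\wedge q_{c_k}.$$

The rows before $b_i$ have rank $i-1$, so a nonzero term has $c_i\ge b_i$ for every $i$. The unique term of lowest order in $\epsilon$ is thus a positive multiple of $q_{b_1}\wedge\dots\wedge q_{b_k}$.

It follows that $Q(\epsilon)[S]$ is nonsingular for small $\epsilon$. It also follows that the exterior product of the first $k$ rows of $Q(\epsilon)_S$ tends to that of the first $k$ rows of $Q_S$. These products, for $k=1,\dots,|S|$, determine an orthogonal matrix, and the orthogonal group is compact. Hence $Q(\epsilon)_S\to Q_S$ for every $S$.

Finally, $\Phi$ is continuous near $Q(\epsilon)$ and $\Omega$ is dense. So $\Phi(Q(\epsilon))$ lies in the closure of $\Phi(\Omega)$, and so does its limit $\Phi(Q)$. ||

**Theorem 5:** For every pattern,
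$$\nu+\rho_{s-1}\ \le\ \mu(\mathcal S)\ \le\ \nu+\lambda ,$$
and the two bounds differ by at most $m-s$. If all the sets in $\mathcal S$ have $s$ elements, then
$$\mu(\mathcal S)=\rho_{s-1}+\sum_{k=1}^{s-1}\rho_k .$$

Proof: By Theorem 2, we must estimate $\dim M(\mathcal S)$.

We begin with the lower bound. If $s=1$, ordinary prices give dimension $m=\rho_0$. If $s\ge2$, let $Q$ range over the matrices in $\Omega$ with positive first row, and put $A=Q^{(s-1)}$. The list $\Phi(A)$ determines $\Phi(Q)$, except for the sign of the last row of $Q_S$ when $|S|=s$. By Lemma 3, the lists $\Phi(A)$ therefore fill a set of dimension $\nu$.

The price system $(A,u)$ is nonnegative for every $u\in R^m$. For fixed $A$, the kernel of the linear map $u\mapsto(u_S)_{S\in\mathcal S}$ is the orthogonal complement of $\sum_SV_S(A)$. By Lemma 2, the map has rank $\rho_{s-1}$. Hence $\dim M(\mathcal S)\ge\nu+\rho_{s-1}$.

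For the upper bound, divide $M(\mathcal S)$ into finitely many pieces according to the number of rows of each $Q_S$. On one piece, consider the map that replaces $(Q_S,u_S)$ by the matrix $Q_S$, with the row $u_S/\|u_S\|$ appended if $u_S\ne0$. The resulting list is $\Phi$ of the matrix obtained by appending $u$ to $Q$. By Lemma 4, the image has dimension at most $\nu$. It remains to show that every fiber has dimension at most $\lambda$.

On a fiber, each $Q_S$ is fixed, and so is $V_S=V_S(Q)$. Each $u_S$ is confined to a fixed subspace of $V_S$ of dimension at most one. Let $B$ be a subfamily, let $S$ be a largest member of it, and put
$$W=\sum_{T\in B}V_T\subseteq R^{U(B)}.$$
Since $W\subseteq\ker Q$, we have $W\cap R^S=V_S$. Deleting the coordinates in $S$ therefore shows that
$$\dim W-\dim V_S\le|U(B)|-|S| .$$

The vectors $u_T$, $T\in B$, are linear functions of the projection of $u$ on $W$. That projection is $u_S$ plus a vector in the orthogonal complement of $V_S$ in $W$. So $(u_T)_{T\in B}$ lies in a fixed linear space of dimension at most $1+|U(B)|-|S|$. Summing over the blocks of a minimizing partition, we find that the fiber has dimension at most $\lambda$.

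The partition with one block gives $\lambda\le m-s+1$. Also $\rho_{s-1}\ge1$, because some block contains a set of size $s$. The bounds thus differ by at most $m-s$. When all sets have $s$ elements, the definitions of $\lambda$ and $\rho_{s-1}$ coincide. ||

**Corollary 1:** Let $1\le s\le m$. For problems with any number of subproblems, each appearing in at most $s$ of the $m$ constraints, the least number of multipliers in a regular system of optimality conditions is
$$sm+1-\frac{s(s+1)}2 .$$

Proof: Here $\mathcal S$ consists of all sets of $s$ elements. Let $1\le k\le s-1$. The kernel of a generic $k\times m$ matrix is spanned by vectors with $k+1\le s$ nonzero entries, so Lemma 2 gives $\rho_k=m-k$. This also holds for $k=0$. Now apply Theorem 5. ||

The values $s=1$ and $s=m$ give back the classical count $m$ and Theorem 3. For network problems, where the types are the edges of a connected graph on $m$ nodes, we have $\rho_1=m-1$. Exactly $2m-2$ multipliers are then needed. This includes the path at the beginning of this section, whose price systems can require $m$ rows.
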